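# Local Minima in Rotation Averaging: Accuracy at the Noise Level on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple rotation averaging is usually solved by local descent, although Hartley, Trumpf, Dai and Li showed that its cost function can have false local minima. This paper asks how inaccurate the local minima must be when the loss function may be chosen freely.

Let the measurements be arbitrary, with root mean square error at most $\sigma$. For an $L_q$ loss with $q<1$, smoothed at scale $\sigma$, we prove that *every* local minimum on $\mathrm{SO}(d)^n$ recovers the relative rotations along the edges with $L_q$ mean error $O(\sigma)$. The constant depends only on $q$ and $d$. There is no condition on the graph, no initialization and no relaxation. The conclusion survives any fixed fraction, less than one, of independent uniformly random outliers, if the average degree is large enough.

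On $\mathrm{SO}(3)$ we also find the best worst-case guarantee over weighted graphs that any nondecreasing, twice continuously differentiable loss can give. The optimal $L_q$ mean error has order $\sigma$ for $q<1$, order $\sigma\log(1/\sigma)$ for $q=1$, and order $\sigma^{1/q}$ for $1<q\le2$. Any such loss that is convex in the chordal distance admits a local minimum in which every edge is wrong by at least $\sqrt\sigma/2$.

**Keywords** rotation averaging · local minima · robust loss · chordal distance · group synchronization

## 1 Introduction

This paper concerns the third of the averaging problems treated by Hartley, Trumpf, Dai and Li [8]. We work in $\mathrm{SO}(d)$ for any $d\ge2$, the main case being $d=3$.

**Multiple rotation averaging.** We are given a graph on vertices $1,\dots,n$, with edge list $\mathcal N$ and positive weights $w_{ij}$ summing to 1. Repeated edges are allowed. Each edge carries a measurement $R_{ij}\in\mathrm{SO}(d)$ of a relative rotation $R^*_{ij}=R_j^*R_i^{*\top}$. The unknown rotations $R_i^*$ are estimated by minimizing

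$$C(R)=\sum_{(i,j)\in\mathcal N}w_{ij}\,f(R_j^\top R_{ij}R_i),\qquad R=(R_1,\dots,R_n)\in\mathrm{SO}(d)^n, \tag{1}$$

where the loss $f$ penalizes distance from the identity.

Section 7.3 of [8] exhibits a basic difficulty. Along a cycle of the graph, the estimates may wind once around a non-contractible loop of $\mathrm{SO}(3)$, and descent on the squared distance cannot undo the winding. The multiple-rotation algorithms of [8] therefore come without a global guarantee.

We ask whether some loss makes *all* local minima accurate, on all graphs and for all small errors. False minima would then do little harm.

**Noise and error.** For a $d\times d$ matrix $A$, let

$$\mu_q(A)=\tfrac1d\operatorname{tr}\,(A^\top A)^{q/2}$$

be the mean $q$-th power of its singular values. If two rotations in $\mathrm{SO}(3)$ differ by an angle $\theta$, their difference has $\mu_q=\frac23(2\sin(\theta/2))^q$.

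The *noise is at most $\sigma$* if

$$\sum w_{ij}\,\mu_2(R_{ij}-R_{ij}^*)\le\sigma^2 .$$

The individual errors may be biased, correlated or adversarial. The error of an estimate $R$ is measured by

$$E_q(R)=\sum w_{ij}\,\mu_q(R_jR_i^\top-R_{ij}^*),$$

and $E_q^{1/q}$ is its *$L_q$ mean error*. We use relative rotations because no method can control the absolute ones on an arbitrary graph: errors accumulate along a path.

**Approach and Prerequisites.** We deform all the estimates by one random vector field and compute the expected second derivative of the cost exactly. For a suitably concave loss, it is negative unless the estimate is already accurate. The lower bounds come from rings of edges wound around a closed geodesic. Only matrix calculus, elementary probability and the fundamental group of $\mathrm{SO}(3)$ are needed.

**New Results.**

1. Let $0<q<1$, let the noise be at most $\sigma\in(0,1]$, and take
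$$f(W)=\operatorname{tr}\big(\sigma^2I+(W-I)^\top(W-I)\big)^{q/2}.$$
On every graph, every local minimum of (1) satisfies
$$E_q\le\frac{2(d+3)}{1-q}\,\sigma^q$$
(Theorem 1). In $\mathrm{SO}(3)$ this loss is a smoothed $q$-th power of the chordal distance.
2. For $q=1/2$, the median singular value of the errors is $O(\sigma)$, with a constant independent of the dimension as well (Theorem 2).
3. On an unweighted graph, all but a fraction $\beta$ of the measurements may be replaced by independent uniformly random rotations. The bound persists on the remaining edges, with high probability, once the average degree exceeds a threshold depending only on $d,q,\beta,\sigma$ (Theorem 3).
4. Non-convexity of the loss is necessary. On $\mathrm{SO}(3)$, every admissible loss (Definition 2) that is convex in the chordal distance has, on some instance, a local minimum with all edges wrong by at least $\sqrt\sigma/2$ (Theorem 4). This covers the $L_1$ and $L_2$ costs for all three metrics of [8].
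5. On $\mathrm{SO}(3)$, for each $0<q\le2$, we determine up to constants the best bound on $E_q$ that an admissible loss can guarantee for all its local minima. Explicit losses attain it (Theorem 5).

**Structure of the paper.** Section 2 reviews earlier work and Section 3 defines the losses. Section 4 proves the upper bounds and Section 5 the lower bounds. The appendix contains the derivative computation.

## 2 Previous Work

### 2.1 Local methods in computer vision

Robust averaging by the Weiszfeld algorithm is developed in [7, 8]. Chatterjee and Govindu [3] use iteratively reweighted least squares and report good experimental results for the $L_{1/2}$ loss. Theorems 1 and 4 give a theoretical reason to prefer such an exponent, even in the absence of outliers.

Wilson, Bindel and Snavely [19], and Wilson and Bindel [18], give sufficient conditions for local convexity in terms of residuals and connectivity. Our result runs in the other direction: for our losses, the cost is locally convex only at accurate estimates.

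### 2.2 Relaxations and robust recovery

Spectral methods have worst-case guarantees involving the spectral gap of the graph [1]. Semidefinite relaxations are exact below a noise threshold that depends on the graph [6, 14]. They can be solved by lifting the rotations to a larger manifold [5]. Recovery from outliers has been proved for convex programs [17], message passing [10] and depth descent [12], under conditions on the graph, the corruption or the starting point.

The closest work is that of McRae and Boumal [13]. They replace each rotation by a $d\times p$ matrix with orthonormal rows and keep the squared loss. For exact data they show that $p\ge d+2$ removes all false minima on every connected graph, and that no smaller $p$ does. For $p>d+2$ they bound the error of every second-order critical point in terms of the ratio of noise to algebraic connectivity.

We use their random tangent vector. What is new here is its exact evaluation on a nonlinear loss with noisy data. This lets concavity of the loss take the place of lifting, and gives bounds in which the graph does not appear.

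### 2.3 Consensus on manifolds

With exact data, (1) is a consensus problem. Markdahl [11] proves multistability of the standard quadratic consensus flows on manifolds that are not simply connected. Tron, Afsari and Vidal [16] remove the false minima on $\mathrm{SO}(3)$ by reshaping the loss. Their result is for exact data, and the reshaping depends on the network. Nonlinear losses on spheres are studied in [4]. The device of averaging second variations over a family of vector fields goes back at least to Lawson and Simons [9].

## 3 Loss Functions on SO(d)

Fix $0<q\le2$ and a smoothing scale $0<\delta\le1$. Define $\Phi$ and its derivative $K$ by Table 1.

| exponent | $\Phi(v)$ | $K(v)=\Phi'(v)$ | order of $\sigma K(\sigma)$ |
|---|---|---|---|
| $0<q<1$ | $\dfrac{v^q}{q(1-q)}$ | $\dfrac{v^{q-1}}{1-q}$ | $\sigma^q$ |
| $q=1$ | $v+v\log(7/v)$ | $\log(7/v)$ | $\sigma\log(1/\sigma)$ |
| $1<q\le2$ | $\dfrac{7^{q-1}v-v^q/q}{q-1}$ | $\dfrac{7^{q-1}-v^{q-1}}{q-1}$ | $\sigma$ |

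**Table 1** *The losses, and the order of the resulting bound on $E_q$ as $\sigma\to0$.*

In every case

$$K'(v)=-v^{q-2},\qquad K(v)\ge v^{q-1}\qquad(0<v\le\sqrt5). \tag{2}$$

For $q\ge1$, the inequality holds because $K(v)=\int_v^7t^{q-2}dt\ge v^{q-1}\log(7/\sqrt5)$ and $\log(7/\sqrt5)>1$.

Our loss is

$$f(W)=\operatorname{tr}\varphi\big((W-I)^\top(W-I)\big),\qquad \varphi(x)=\Phi\big(\sqrt{\delta^2+x}\big). \tag{3}$$

It is real analytic on $\mathrm{SO}(d)$. If $W$ has eigenvalues $e^{\mathrm i\theta_a}$, $a=1,\dots,d$, then

$$f(W)=\sum_a\gamma(\theta_a),\qquad\gamma(\theta)=\varphi(2-2\cos\theta).$$

For an angle $\theta$ we write

$$x=2-2\cos\theta\in[0,4],\qquad s=\sqrt x,\qquad v=\sqrt{\delta^2+x}.$$

The derivative $\varphi'(x)=K(v)/(2v)$ is positive and decreasing. Hence

$$\psi(x)=(4-x)\,\varphi'(x)$$

is decreasing on $[0,4]$.

In the next lemma, $s$ plays the part of a residual, $e$ of a true error and $r$ of a measurement error.

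**Lemma 1** *Let $e,r\ge0$ satisfy $|e-s|\le r$. Then*

$$e^q+e^2\gamma''(\theta)+2(d-2)\,\varphi'(x)\,er\ \le\ (d+3)\,K(\delta)\,(\delta+r^2/\delta).$$

*Proof.* Differentiating $v$ with respect to $\theta$ gives

$$v'^2=\frac{s^2-s^4/4}{v^2},\qquad v''=\frac{\delta^2\cos\theta-s^4/4}{v^3}.$$

Now $\gamma''=K(v)v''-v^{q-2}v'^2$. By (2), the terms in $s^4$ have a non-positive sum. Using $s^2=v^2-\delta^2$ and (2) again,

$$\gamma''\le\frac{K(v)\delta^2}{v^3}-v^{q-4}s^2\le\frac{2K(v)\delta^2}{v^3}-v^{q-2}.$$

Since $K(v)\le K(\delta)$, the left side of the claim is at most

$$\big(e^q-e^2v^{q-2}\big)+K(\delta)\Big(\frac{2\delta^2e^2}{v^3}+(d-2)\frac{er}{v}\Big). \tag{4}$$

Put $A=\delta+r^2/\delta$. By Cauchy–Schwarz, $e\le s+r\le v\sqrt{1+r^2/\delta^2}$. It follows that $\delta^2e^2/v^3\le A$ and $er/v\le A$. The second part of (4) is therefore at most $dK(\delta)A$.

The first part is non-positive if $e\ge v$. If $e<v$, it is at most

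$$v^{q-2}(v^2-e^2)\le2v^{q-1}(v-e)\le2K(\delta)(\delta+r)\le3K(\delta)A .$$

Here we used $v\le\delta+s\le\delta+e+r$, then $\delta\le A$ and $r\le A/2$. □

## 4 The Structure of the Cost Function

Throughout this section, $C$ is the cost (1) with the loss (3).

**Definition 1** An estimate $R$ is *stable* if, for all skew-symmetric $\Omega_1,\dots,\Omega_n$, the function $t\mapsto C(R_1e^{t\Omega_1},\dots,R_ne^{t\Omega_n})$ has non-negative second derivative at $0$.

This says that the Riemannian Hessian is positive semi-definite. Every local minimum is stable. The gradient is not required to vanish.

### 4.1 A Random Variation

Let $X_i=R_i^{*\top}R_i$, and let $\Gamma$ be a $d\times d$ matrix of independent standard Gaussians. Following [13], take

$$\Omega_i=X_i^\top\Gamma-\Gamma^\top X_i . \tag{5}$$

This variation involves the true rotations, but it is used only in the analysis.

For an edge $(i,j)$, set

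$$W=R_j^\top R_{ij}R_i,\qquad V=R_j^\top R^*_{ij}R_i=X_j^\top X_i,$$

$$H_{ij}=\mathbb E\,\frac{d^2}{dt^2}\Big|_{t=0}f\big(e^{-t\Omega_j}We^{t\Omega_i}\big).$$

At a stable estimate,

$$\sum w_{ij}H_{ij}\ge0. \tag{6}$$

Up to orthogonal factors, $W-I$ is the residual on the edge, $V-I$ is the true error, and $V-W$ is the measurement error.

Choose an orthonormal basis $u_1,\dots,u_d$ of $\mathbb C^d$, closed under complex conjugation, with $Wu_a=e^{\mathrm i\theta_a}u_a$. Define

$$s_a=\|(W-I)u_a\|,\qquad e_a=\|(V-I)u_a\|,\qquad r_a=\|(V-W)u_a\|,$$

and $x_a=s_a^2=2-2\cos\theta_a$. The numbers $s_a,e_a,r_a$ are the side lengths of a triangle.

Write $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, with $\psi[x,x]=\psi'(x)$.

**Proposition 1** *On every edge,*

$$H_{ij}=\sum_ae_a^2\Big(4\varphi'(x_a)+\sum_bx_b\,\psi[x_a,x_b]\Big)+2(d-2)\sum_a\varphi'(x_a)\,(e_a^2+r_a^2-s_a^2). \tag{7}$$

The proof is in the appendix. The matrices $V$ and $W$ need not commute.

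### 4.2 All Local Minima are Accurate

**Theorem 1** *Let $0<q\le2$ and $0<\delta\le1$. On any weighted graph, and for any measurements with noise at most $\sigma$, every stable estimate satisfies*

$$E_q(R)\le(d+3)\,K(\delta)\,(\delta+\sigma^2/\delta).$$

*In particular, if $\delta=\sigma$, every local minimum has $E_q\le2(d+3)\,\sigma K(\sigma)$.*

*Proof.* Fix an edge. Since $\psi$ is decreasing, every term $e_a^2x_b\psi[x_a,x_b]$ in (7) is non-positive.

Each nonzero value among the $x_a$ occurs at least twice. Indeed, non-real eigenvalues come in conjugate pairs, and $-1$ has even multiplicity because $\det W=1$. For each $a$ with $x_a\ne0$, keep two indices $b$ with $x_b=x_a$. Denote the sum of all the other terms of the double sum by $-\Lambda_{ij}$, so that $\Lambda_{ij}\ge0$.

Direct differentiation gives

$$4\varphi'(x)+2x\psi'(x)=2\big((2-x)\varphi'(x)+x(4-x)\varphi''(x)\big)=2\gamma''(\theta).$$

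Also $e_a^2+r_a^2-s_a^2\le2e_ar_a$, because $s_a\ge|e_a-r_a|$. Thus (7) yields

$$\tfrac12(H_{ij}+\Lambda_{ij})\le\sum_a\Big(e_a^2\gamma''(\theta_a)+2(d-2)\varphi'(x_a)e_ar_a\Big).$$

Apply Lemma 1 to each $a$. Since $\sum_ar_a^2=\|V-W\|_F^2$, we obtain

$$\sum_ae_a^q+\tfrac12\Lambda_{ij}+\tfrac12H_{ij}\le d(d+3)K(\delta)\Big(\delta+\frac{\mu_2(R_{ij}-R_{ij}^*)}{\delta}\Big). \tag{8}$$

Let $P=(V-I)^\top(V-I)$. The function $y\mapsto y^{q/2}$ is concave, so Jensen's inequality gives

$$d\,\mu_q(V-I)=\sum_au_a^*P^{q/2}u_a\le\sum_a(u_a^*Pu_a)^{q/2}=\sum_ae_a^q. \tag{9}$$

Multiply (8) by $w_{ij}$, sum over the edges, and use (6) and (9). □

**Example.** Take $d=3$, $q=1/2$ and $\delta=\sigma$. Up to an affine change, the cost is

$$\sum w_{ij}\big(2\sigma^2+\|R_{ij}R_i-R_j\|_F^2\big)^{1/4}.$$

Every local minimum has $E_{1/2}\le24\sqrt\sigma$, whether the graph is complete, a long vehicle trajectory, or a chain of weakly linked clusters.

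**Finding a stable estimate.** Approximate stability is enough. Suppose the second derivative in Definition 1 is at least $-\varepsilon\sum_i\|\Omega_i\|_F^2$. Since $\mathbb E\|\Omega_i\|_F^2=2d(d-1)$, the bound of Theorem 1 then increases by at most $n(d-1)\varepsilon$. Riemannian trust-region methods reach such a point from any start in $O(\varepsilon^{-3})$ iterations, with a constant governed by bounds on $C$ and its derivatives [2]. We make no such claim for methods that update one rotation at a time, since these may stop at a saddle.

### 4.3 Independence of the Dimension

The terms $\Lambda_{ij}$ were discarded above. Keeping them removes the dependence on $d$ from the typical error.

**Theorem 2** *Let $q=1/2$, let the noise be at most $\sigma\in(0,1]$, and take $\delta=\sigma$. Let $R$ be stable. Choose an edge with probability $w_{ij}$, and then one of the $d$ singular values of $R_jR_i^\top-R_{ij}^*$ uniformly. For every $t>0$, the chosen value is at least $t$ with probability at most $28(\sigma/t)^{1/4}$.*

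*Proof.* Here $\varphi'(x)=v^{-3/2}$. Fix $t\ge\sigma$, and on each edge let

$$J=\{a:\ s_a\ge t,\ r_a\le t/2\}.$$

For $a\in J$ we have $e_a\ge s_a/2$ and $v_a^2\le2x_a$.

Let $a,b\in J$ with $x_b\le x_a$. From $\varphi'(x_a)\le\varphi'(x_b)\,v_b/v_a$ we get

$$-\varphi'[x_a,x_b]\ge\frac{\varphi'(x_b)}{v_a(v_a+v_b)}\ge\frac{\varphi'(x_b)}{4x_a},$$

the case $x_a=x_b$ following by continuity. Therefore

$$-\psi[x_a,x_b]=\varphi'(x_b)-(4-x_a)\,\varphi'[x_a,x_b]\ge\varphi'(x_b)/x_a,$$

and

$$-e_a^2x_b\,\psi[x_a,x_b]\ge x_b\varphi'(x_b)/4\ge\sqrt t/8.$$

There are at least $|J|^2/2$ such pairs, and all but at most $2|J|$ of them contribute to $\Lambda_{ij}$. Hence

$$\sum_ae_a^{1/2}+\tfrac12\Lambda_{ij}\ge|J|\sqrt{t/2}+\frac{\sqrt t}{16}\Big(\frac{|J|^2}2-2|J|\Big)\ge\frac{\sqrt t\,|J|^2}{32}.$$

By (6) and (8), the weighted mean of the left side is at most $4d(d+3)\sqrt\sigma\le10d^2\sqrt\sigma$. By Cauchy–Schwarz, the mean of $|J|/d$ is at most $18(\sigma/t)^{1/4}$.

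At most $|J|+4\|V-W\|_F^2/t^2$ singular values of $W-I$ reach $t$, and at most $\|V-W\|_F^2/t^2$ singular values of $V-W$ do. By Weyl's inequality, at most $|J|+5\|V-W\|_F^2/t^2$ singular values of $V-I$ reach $2t$. The probability of a value at least $2t$ is thus at most

$$18(\sigma/t)^{1/4}+5(\sigma/t)^2\le23(\sigma/t)^{1/4}.$$

Replace $t$ by $t/2$. For thresholds below $2\sigma$ the claim is trivial. □

### 4.4 Absolute Rotations

The graph matters only when we pass to absolute rotations. Let $\pi_i$ be half the total weight of the edges at $i$. Let $\lambda$ be the second smallest eigenvalue of the normalized Laplacian.

**Corollary 1** *Suppose the graph is connected and the noise is at most $\sigma=\delta$. For every stable $R$ there is $S\in\mathrm{SO}(d)$ with*

$$\sum_i\pi_i\,\|R_i-R_i^*S\|_F^q\le\frac{2d(d+3)}{\lambda}\,\sigma K(\sigma).$$

*Proof.* For $q\le2$, the $q/2$-th power of a Euclidean metric embeds isometrically in Hilbert space [15]. So there are vectors $y_i$ with $\|y_i-y_j\|^2=\|X_i-X_j\|_F^q$. The variational description of $\lambda$ gives

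$$\lambda\sum_{i,j}\pi_i\pi_j\|y_i-y_j\|^2\le\sum_{(i,j)\in\mathcal N} w_{ij}\|y_i-y_j\|^2\le d\,E_q(R),$$

where the last step uses $\|A\|_F^q\le d\,\mu_q(A)$. Take $S=X_j$ for the best $j$ and apply Theorem 1. □

### 4.5 Outliers

Theorem 1 already allows a fraction $\alpha$ of adversarial outliers, at the price of adding $4\alpha$ to $\sigma^2$. Random outliers may be far more numerous.

**Theorem 3** *For each $d$ and $q$ there is a constant $B$ with the following property. Fix the true rotations, a graph with $m$ equally weighted edges, and any set of $\beta m>0$ inlier edges. Suppose the noise, averaged over the inliers, is at most $\sigma=\delta$. Let the other measurements be independent and uniform on $\mathrm{SO}(d)$. If*

$$\frac mn\ge\frac{B}{\beta^2\sigma^4}\log\frac2{\beta\sigma},$$

*then with probability at least $1-e^{-n}$ every stable estimate has $E_q\le(2d+7)\,\sigma K(\sigma)$, where $E_q$ is averaged over the inliers.*

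*Proof.* Constants in this proof depend only on $d$ and $q$. Write $K=K(\sigma)$, and let $Y(R)$ be the sum of $H_{ij}$ over the outlier edges.

For fixed $R$, the terms of $Y$ are independent. They have mean zero, because the mean of $f(R_j^\top R_{ij}R_i)$ over a uniform $R_{ij}$ does not depend on $R$.

Each term is $O(K/\sigma)$. To see this, note that $\varphi'\le K/(2\sigma)$, and that (2) gives $x|\varphi''(x)|\le\varphi'(x)$. Moreover $x_b\psi[x_a,x_b]+\psi(x_a)$ is a divided difference of $x\psi(x)$. So every term of (7) is $O(K/\sigma)$. Hoeffding's inequality now gives

$$\Pr\big(Y(R)>\beta m\sigma K\big)\le\exp(-c\beta^2\sigma^4m).$$

The function $\varphi$ is holomorphic and uniformly bounded within distance $\sigma^2/2$ of $[0,4]$. By the Cauchy integral formula for matrix functions, the first three derivatives of $f$ are $O(\sigma^{-8})$. Hence $H_{ij}$ is $O(\sigma^{-8})$-Lipschitz in $(R_i,R_j)$.

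In each factor $\mathrm{SO}(d)$ take a net of mesh $c'\beta\sigma^{10}$. For small $c'$, moving to a nearest net point changes $Y$ by at most $\beta m\sigma^2\le\beta m\sigma K$. The product net has $\exp\big(O(n\log(2/\beta\sigma))\big)$ points. For large $B$, a union bound shows that, with probability at least $1-e^{-n}$,

$$Y(R)\le2\beta m\sigma K\qquad\text{for all }R.$$

At a stable estimate, the sum of $H_{ij}$ over the inliers is at least $-Y(R)$. Sum (8) over the inliers, use (9), and divide by $d\beta m$. □

## 5 Lower Bounds on SO(3)

We now let $f(W)=g(\theta)$, where $\theta\in[0,\pi]$ is the rotation angle of $W\in\mathrm{SO}(3)$.

**Definition 2** A loss $g$ is *admissible* if it is nondecreasing, vanishes only at $0$, is $C^1$ on $[0,\pi]$, and is $C^2$ on $(0,\pi)$.

In this section errors are measured by angles. This changes $\mu_q$ by bounded factors, and $\mu_2$ is at most the squared angle. Weights are normalized at the end of each construction. The true rotations are always $R_i^*=I$.

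### 5.1 Necklaces

Let $Z(\tau)$ be the rotation through $\tau$ about a fixed axis.

A *strand* is a path of $k$ edges, each of weight $w$ and with measurement $Z(\tau-a)$, where $0<a\le\tau$. We consider the estimate that turns by $Z(\tau)$ along each edge. Each edge then has true error $\tau$, residual $a$ and measurement error $\tau-a$. The strand has

$$\textit{span }\ L=k\tau,\qquad\textit{tension }\ w\,g'(a),\qquad\textit{stiffness }\ w\,g''(a)/k .$$

A *link* consists of one or more strands with the same end vertices and the same span $L<\pi$. Its tension and stiffness are the sums over its strands. A *necklace* is a ring of links whose spans add up to $2\pi$. The estimate just described closes up around a necklace, and we call it the *wound estimate*.

**Lemma 2** *Suppose that $g''(a)>0$ on every strand with $k\ge2$, that all links have the same tension, and that every link has positive stiffness. Then the wound estimate is a local minimum.*

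*Proof.* Perturb the estimate slightly. In one strand, let $\theta_1,\dots,\theta_k$ be the angles between consecutive estimates. Let $\theta$ be the angle between the estimates at the ends of the link. By the triangle inequality, the $l$-th residual is at least $\theta_l-\tau+a$, and $\sum_l\theta_l\ge\theta$.

The loss is nondecreasing, and it is convex near $a$ if $k\ge2$. So the strand costs at least

$$w\sum_lg(\theta_l-\tau+a)\ge wk\,g\big(a+(\theta-L)/k\big).$$

Summing over its strands, the link costs at least $G(\theta)$. Here $G(L)$ is its unperturbed cost, $G'(L)$ is the common tension $T\ge0$, and $G''(L)>0$. For $\theta$ near $L$ we therefore have

$$G(\theta)\ge G(L)+T(\theta-L). \tag{10}$$

The geodesic polygon through the ends of the links makes one full turn before the perturbation, so it remains non-contractible afterwards. Its lift to the unit quaternions joins antipodal points. Hence the angles $\theta$ of the links add up to at least $2\pi$. Summing (10) completes the proof. □

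**Lemma 3** *If $g'(0)>0$, there are instances with arbitrarily small noise having a local minimum in which every edge is wrong by $2\pi/3$.*

*Proof.* Take a triangle, and put $L=2\pi/3$. On each side place an exact measurement of weight 1 and a measurement $Z(L)$ of weight $\varepsilon$. Consider the estimate that turns by $Z(L)$ along each side.

After a perturbation, a side costs at least $G(\theta)=g(\theta)+\varepsilon g(|\theta-L|)$. The second term has a corner at $L$. So (10) holds near $L$ with $T=g'(L)$, for every $\varepsilon>0$. The last paragraph of the preceding proof applies. □

From now on we may assume that $g'(0)=0$.

### 5.2 Convex Losses

**Theorem 4** *Let $g$ be admissible and convex as a function of the chordal distance. For every $0<\sigma\le1$ there is an instance with noise at most $\sigma$, and a local minimum in which every edge is wrong by an angle of at least $\sqrt\sigma/2$.*

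The angular and quaternion distances are convex increasing functions of the chordal distance. The theorem therefore covers all powers $p\ge1$ of the three metrics, and their pseudo-Huber smoothings at any scale.

*Proof.* Convexity in $\sin(\theta/2)$ gives $g'>0$ and $g''\ge-\frac12\tan(\theta/2)\,g'$ on $(0,\pi)$.

Let $N=\lceil2\pi/\sqrt\sigma\,\rceil$ and $t=2\pi/N$, so that $\sqrt\sigma/2\le t\le\sqrt\sigma$. By the mean value theorem, $g''(a)=g'(t)/t$ for some $a\in(0,t)$.

Form a necklace of $N$ identical links of span $t$. Each has an exact edge of weight 1, and a second edge of weight $t^2$ with residual $a$. Its stiffness is

$$g''(t)+t^2g''(a)\ge g'(t)\big(t-\tfrac12\tan(t/2)\big)>0 .$$

The mean square measurement error is at most $t^4\le\sigma^2$. By Lemma 2 the wound estimate is a local minimum, and all its edges have error $t$. □

### 5.3 Arbitrary Losses

Let $\mathrm{Worst}_q(g,\sigma)$ be the supremum of $E_q(R)$ over all weighted instances on $\mathrm{SO}(3)$ with noise at most $\sigma$, and all local minima $R$ for the loss $g$.

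**Theorem 5** *For each $0<q\le2$ there is $c_q>0$ such that, for all sufficiently small $\sigma>0$,*

$$c_q\,\sigma K(\sigma)\ \le\ \inf_{g\ \mathrm{admissible}}\mathrm{Worst}_q(g,\sigma)\ \le\ 12\,\sigma K(\sigma).$$

The loss may depend on $\sigma$ and $q$. The lower bound rests on the fact that a loss with $g'(0)=0$ must be strictly convex somewhere. This supplies stiff strands, which can hold a badly wrong edge in place.

**Lemma 4** *Suppose $g'(0)=0$ and $g'$ reaches a value $M>0$ on $[0,b]$, where $b<\pi$. Then there is $a\in(0,b]$, with $g'(a)\ge M/2$ and $g''(a)>0$, such that the following holds. For $b+\sigma\le L<\pi$, the strand of span $L$, residual $a$, unit weights and $k=\lfloor L/(a+\sigma)\rfloor$ edges has*

$$\text{measurement errors}\le\sigma+\frac{2(b+\sigma)^2}{L},\qquad\text{stiffness}\ge\frac{\sigma Mk}{2L^2}.$$

*Proof.* Choose a subinterval of $(0,b]$ on which $g'$ passes from $M/2$ to $M$ while staying at least $M/2$. Over this interval, $g''$ has integral $M/2$ and $(a+\sigma)^{-2}$ has integral less than $1/\sigma$. So at some point $a$ of the interval,

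$$(a+\sigma)^2g''(a)\ge\sigma M/2 .$$

The stiffness bound follows from $k(a+\sigma)\le L$. The measurement error is $L/k-a\le\sigma+(a+\sigma)/k$, and $k\ge L/(2(a+\sigma))$. □

*Proof of Theorem 5.* On $\mathrm{SO}(3)$ the loss (3) equals $2(\gamma(\theta)-\gamma(0))$ plus a constant, and this function is admissible. Theorem 1 gives the upper bound.

For the lower bound, fix $g$. By Lemma 3 we may assume $g'(0)=0$. It suffices to construct instances with noise $O(\sigma)$, the constant being independent of $g$. Indeed, rescaling $\sigma$ by a constant changes $\sigma K(\sigma)$ by a bounded factor.

*The case $q<1$.* Take one edge with measurement error $\sigma$. The global minimum has error $\sigma$.

*The case $q=1$.* Write $\ell=\log(1/\sigma)$. For $t\le\sqrt\sigma$ put $L(t)=2\pi/\lfloor2\pi/t\rfloor$. Then $0\le L(t)-t\le t^2\le\sigma$.

Suppose first that $g''(t)>0$ for some $t\in[\sigma^{0.9},\sigma^{0.5}]$. Take a ring of identical single edges with span $L(t)$ and residual $t$. Lemma 2 gives a local minimum with all errors at least $\sigma^{0.9}$, which exceeds $\sigma\ell$ for small $\sigma$.

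Otherwise $g'$ is nonincreasing on that interval. Put $b=\sigma^{0.9}$ and $M=\max_{[0,b]}g'>0$. Over $[\sigma^{0.7},\sigma^{0.5}]$, the integral of $-g''$ is at most $M$, while that of $1/t$ is $\ell/5$. So some $t$ in this interval satisfies

$$-g''(t)\le\frac{5M}{\ell t}\le\frac{10M}{\ell L},\qquad L=L(t).$$

Form a necklace of identical links of span $L$. Each consists of the strand of Lemma 4, with $k$ edges, and one further edge with residual $t$ and weight

$$w=\frac{\sigma\ell k}{40L}.$$

All measurement errors are $O(\sigma)$. The stiffness of a link is at least

$$\frac{\sigma Mk}{2L^2}-\frac{\sigma Mk}{4L^2}>0,$$

so the wound estimate is a local minimum. For small $\sigma$ we have $w\le k$. The mean error is therefore at least $wL/(w+k)\ge\sigma\ell/80$.

*The case $1<q\le2$.* Put $N=\lceil\sigma^{-1/q}\rceil$ and $b=2\pi/N$. Then $\sigma^{1/q}\le b\le2\pi\sqrt\sigma$.

Suppose first that $Ng(b)<g(\pi)$. Here we use the homotopy argument of [8, Section 7.3]. Take a ring of $N$ exact edges of unit weight, and choose $\eta$ strictly between $Ng(b)$ and $g(\pi)$. On the compact set $\{C\le\eta\}$, neighbouring estimates are less than $\pi$ apart. The homotopy class of their geodesic polygon is thus locally constant there.

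The non-contractible part of this set is compact and relatively open, and contains an estimate of cost $Ng(b)$. A minimizer on this part has cost below $\eta$, so it is a local minimum of $C$. Its errors add up to at least $2\pi$. Their mean $q$-th power is at least $b^q\ge\sigma$.

Otherwise $g(b)/b\ge M:=g(\pi)/(2\pi)$. Then $g'$ reaches $M$ on $[0,b]$, and Lemma 4 provides a residual $a$.

Minimize $g(t)+2g(\pi)(t-2)^2$ over $[1,3]$. Its value at $2$ is smaller than at either endpoint, so the minimizer $t$ is interior. Consequently

$$g'(t)\le8\pi M,\qquad g''(t)\ge-8\pi M .$$

Form a necklace of three links. The first has span $t$. It consists of the strand of Lemma 4, with $k$ edges, and one exact edge of weight $w=\sigma k/500\le3/500$. Its stiffness is at least

$$\sigma Mk/18-8\pi Mw>0.$$

The other two links are strands from Lemma 4 of span $\pi-t/2$, with their weights multiplied by

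$$1+w\,g'(t)/g'(a)\le1+16\pi w<2 .$$

This makes the three tensions equal. All measurement errors are $O(\sigma)$, because $b^2=O(\sigma)$ and each span is at least 1.

By Lemma 2 the wound estimate is a local minimum. The total weight is $O(k)$, so the exact edge carries a fraction of order $\sigma$ of it. Its error is $t\ge1$. Hence $E_q\ge c\sigma$. □

### 5.4 Summary

The winding obstruction of [8] affects every admissible loss, but its size depends on the loss. With a smoothed $L_q$ loss, $q<1$, all local minima have typical relative error of the order of the noise, on every graph. With a convex loss, every edge may be wrong by order $\sqrt\sigma$. No admissible loss can guarantee a root mean square error of smaller order than $\sqrt\sigma$ at all its local minima, and that order is attained.

Our constants are not optimized. The smoothing scale requires a bound on the noise, and the lower bounds have been proved for weighted graphs in dimension three.

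## Appendix – gradients and Hessians

**Derivatives of the loss.** For a skew-symmetric $\Xi$, write $\Xi_{ab}=u_a^*\Xi u_b$. The first and second derivatives of $f(We^{t\Xi})$ at $t=0$ are

$$D(\Xi)=\sum_a\gamma'(\theta_a)\operatorname{Im}\Xi_{aa},\qquad Q(\Xi)=\sum_{a,b}h_{ab}\,|\Xi_{ab}|^2, \tag{11}$$

where

$$h_{ab}=\tfrac12\big(\gamma'(\theta_a)-\gamma'(\theta_b)\big)\cot\frac{\theta_a-\theta_b}2 .$$

Here and below, singular quotients are interpreted by continuity.

To verify (11), first take $\gamma(\theta)=e^{\mathrm ik\theta}$ with $k\ge1$, so that $f(W)=\operatorname{tr}W^k$. The first derivative is $k\operatorname{tr}(W^k\Xi)$, which agrees with $D$. With $z_a=e^{\mathrm i\theta_a}$, the second is

$$k\sum_{l=1}^k\operatorname{tr}(W^l\,\Xi\,W^{k-l}\,\Xi)=-k\sum_{a,b}|\Xi_{ab}|^2\,\frac{z_a+z_b}{2}\cdot\frac{z_a^k-z_b^k}{z_a-z_b},$$

after symmetrizing in $a$ and $b$. This agrees with $Q$, since $(z_a+z_b)/(z_a-z_b)=-\mathrm i\cot\frac{\theta_a-\theta_b}2$. Negative $k$ follow by conjugation. A general smooth periodic $\gamma$ follows by differentiating its Fourier series term by term.

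**Proof of Proposition 1.** The loss is invariant under conjugation, and

$$e^{t\Omega_i}e^{-t\Omega_j}=\exp\big(t\,\Xi-\tfrac{t^2}2[\Omega_i,\Omega_j]+O(t^3)\big),\qquad\Xi=\Omega_i-\Omega_j .$$

Therefore

$$H_{ij}=\mathbb E\,Q(\Xi)-D\big(\mathbb E[\Omega_i,\Omega_j]\big). \tag{12}$$

The matrix $X_j^\top\Gamma$ has the same law as $\Gamma$. So in (5) we may take

$$\Omega_j=\Gamma-\Gamma^\top,\qquad\Omega_i=V^\top\Gamma-\Gamma^\top V .$$

*The gradient term.* For any fixed matrix $A$,

$$\mathbb E\,\Gamma A\Gamma=\mathbb E\,\Gamma^\top A\Gamma^\top=A^\top,\qquad\mathbb E\,\Gamma A\Gamma^\top=\mathbb E\,\Gamma^\top A\Gamma=(\operatorname{tr}A)I .$$

Hence $\mathbb E\,\Omega_i\Omega_j=(2-d)V^\top-(\operatorname{tr}V)I$. Subtracting the transpose gives

$$\mathbb E[\Omega_i,\Omega_j]=(d-2)(V-V^\top).$$

Write $u_a^*Vu_a=1-e_a^2/2+\mathrm iy_a$. Since $\gamma'(\theta)=2\sin\theta\,\varphi'(x)$,

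$$-D\big(\mathbb E[\Omega_i,\Omega_j]\big)=-4(d-2)\sum_a\varphi'(x_a)\,y_a\sin\theta_a .$$

Expanding $r_a^2=2-2\operatorname{Re}(e^{-\mathrm i\theta_a}u_a^*Vu_a)$ gives

$$r_a^2=x_a+(1-x_a/2)\,e_a^2-2y_a\sin\theta_a.$$

Eliminating $y_a\sin\theta_a$, we find

$$-D\big(\mathbb E[\Omega_i,\Omega_j]\big)=(d-2)\sum_a\varphi'(x_a)\big(2r_a^2-2x_a-(2-x_a)e_a^2\big). \tag{13}$$

*The Hessian term.* Let $\bar a$ be the index with $u_{\bar a}=\overline{u_a}$, and put $p_a=(V-I)u_a$. We have $\Xi=(V-I)^\top\Gamma-\Gamma^\top(V-I)$. So $\Xi_{ab}$ is the linear form in the entries of $\Gamma$ with coefficient matrix

$$p_{\bar a}\,u_b^\top-p_b\,u_{\bar a}^\top .$$

This matrix vanishes if $b=\bar a$. Otherwise its two terms are orthogonal, and $\mathbb E|\Xi_{ab}|^2=e_a^2+e_b^2$. Thus

$$\mathbb E\,Q(\Xi)=2\sum_ae_a^2\sum_{b\ne\bar a}h_{ab}.$$

We have $\gamma'(\theta)\sin\theta=x\psi(x)/2$, and $\gamma'$ is odd. The addition formula for cotangents gives

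$$h_{ab}+h_{a\bar b}=\frac{x_a\psi(x_a)-x_b\psi(x_b)}{x_a-x_b}=\psi(x_a)+x_b\,\psi[x_a,x_b].$$

Also $h_{a\bar a}=\gamma'(\theta_a)\cot\theta_a=(2-x_a)\varphi'(x_a)$. Summing over $b$,

$$\mathbb E\,Q(\Xi)=\sum_ae_a^2\Big(d\,\psi(x_a)-2(2-x_a)\varphi'(x_a)+\sum_bx_b\,\psi[x_a,x_b]\Big). \tag{14}$$

Substitute (13) and (14) into (12). The coefficient of $e_a^2\varphi'(x_a)$ is

$$d(4-x_a)-2(2-x_a)-(d-2)(2-x_a)=2d=4+2(d-2).$$

Since $x_a=s_a^2$, this is (7). □
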